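# On the Null Distribution of Untrimmed Graph-based Scan Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based scan processes are known to be tight on $D[\epsilon,1-\epsilon]$ for $\epsilon>0$. We determine what happens to the weighted edge-count scan at $\epsilon=0$, when every split of the sequence is examined. Under a mild condition on the degrees, its permutation distribution depends on the similarity graph only through the number of edges $m$, up to an error that is polynomially small in $m$. We deduce the $p$-value formula $1-\exp\{-b\phi(b)\log m-2/b^2\}$, with vanishing relative error. The term $2/b^2$ is missed by the Gaussian approximation, and for realistic $m$ it dominates at the usual significance levels. For graphs with large hubs, we prove a Darling–Erdős theorem with an explicit index computed from the degrees. Under a spectral assumption, this gives a necessary and sufficient condition for the null distribution to agree asymptotically with that of $m$ disjoint edges. The results cover both sparse graphs and dense graphs.

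## 1. Introduction

A change-point test looks for a time at which the distribution of a sequence of observations changes. Since that time is unknown, one usually standardizes a two-sample statistic at each split and takes the maximum. Splits near the ends are often excluded, although a change there may be the one of most interest. For cumulative sums and for $U$-statistics with a fixed kernel, the effect of including them has been studied extensively (Darling and Erdős, 1956; Horváth and Shao, 1996; Csörgő and Horváth, 1997).

The graph-based tests of Chen and Zhang (2015) and Chu and Chen (2019) count edges of a similarity graph, so they apply to high-dimensional and non-Euclidean data. Their analytical $p$-values rest on Gaussian limits. Zhu and Chen (2024) weakened the conditions for normality at a single split, and Chu and Chen (2023) proved tightness of the scan processes on $D[\epsilon,1-\epsilon]$. Recently, Wu et al. (2026) obtained process limits under a spectral condition, together with a non-Gaussian approximation for graphs with a few dominant eigenvalues. All of these theorems keep a fixed fraction of the observations on each side of the split. Janson (2023) obtained limits on $D[0,1]$, but for counts that are not standardized at each split.

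It is therefore natural to ask what the null distribution becomes when $\epsilon=0$, and which features of the graph it retains. We know of no earlier result on this question. The classical theory does not apply, because the graph changes with the sample size, and the edge counts pass from a Gaussian regime in the middle of the sequence to a Poisson regime near its ends.

In this paper, we answer the question for the weighted edge-count statistic. We show that its untrimmed maximum behaves as if the edges of the graph were disjoint, provided few edges meet nodes of degree comparable to or larger than $\sqrt m$, where $m$ is the number of edges. The comparison covers both regimes at once and has a polynomial rate. It leads to a closed-form $p$-value. We also determine exactly how larger hubs shift the limiting distribution.

Two earlier lines of work are close to ours. Bhattacharya, Mukherjee and Mukherjee (2021) described the limits of an edge count at a single sampling rate in the Poisson regime, where the degree scale $\sqrt m$ already appears. Eicker (1979) and Jaeschke (1979) found the Gumbel limit for the supremum of the standardized empirical process, and Donoho and Jin (2004) discussed the heavy tail caused by its first observation. Our results connect the graph-based scan to that statistic, with edges in the role of independent observations.

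Section 2 recalls the statistic. Section 3 states the results, and Section 4 proves them.

## 2. Review of the graph-based framework

Let $G$ be a simple undirected graph on the observations $\mathbf y_1,\dots,\mathbf y_n$, for example a minimum spanning tree or a nearest neighbor graph. We identify $G$ with its edge set. Under the permutation null distribution, $G$ is fixed and the observations are put in uniformly random order.

Let $R_1(t)$ count the edges among the first $t$ observations and $R_2(t)$ the edges among the last $n-t$. The weighted edge-count statistic is
$$
Z_w(t)=\frac{R_w(t)-\mathbf E R_w(t)}{\sqrt{\mathbf{Var}\,R_w(t)}},\qquad 
R_w(t)=\frac{n-t-1}{n-2}R_1(t)+\frac{t-1}{n-2}R_2(t).
$$
Write $m=|G|$, and let $d_i$ be the degree of node $i$ and $A$ the adjacency matrix. For $i\ne j$ put
$$
B_{ij}=A_{ij}-\frac{d_i+d_j}{n-2}+\frac{2m}{(n-1)(n-2)}.
$$
This is the orthogonal projection of $A$ onto the symmetric off-diagonal arrays with zero row sums. With $|B|^2=\sum_{i<j}B_{ij}^2$, we have
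$$
|A-B|^2=m-|B|^2=\frac{\sum_i d_i^2}{n-2}-\frac{2m^2}{(n-1)(n-2)}. \tag{1}
$$
Let $Q_t$ be the sum of $B_{ij}$ over unordered pairs among the first $t$ observations. The known moment formulas (Chu and Chen, 2019; in this form, Wu et al., 2026) give
$$
Z_w(t)=\frac{Q_t}{c_t|B|},\qquad c_t^2=\frac{t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)}. \tag{2}
$$
We assume $n\ge4$, $m\ge3$ and $|B|>0$, and we study
$$
T_G=\max_{2\le t\le n-2}Z_w(t).
$$
For regular graphs, $Z_w$ equals the original statistic of Chen and Zhang (2015). The other basic process of the framework, $Z_{\rm diff}$, is a standardized cumulative sum of the permuted degrees and is not considered here.

### 2.1. Notation

We write $L=\log m$, $\ell=\log\log m$ and $\psi(b)=b\phi(b)$, where $\phi$ is the standard normal density. The letters $C$ and $c$ denote positive absolute constants whose values may change. Limits are taken along sequences of graphs with $m\to\infty$.

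## 3. Null distribution of the untrimmed scan

### 3.1. A reference distribution

Draw $m$ independent pairs of independent uniform variables on $(0,1)$, and let $\alpha_e<\beta_e$ be the members of pair $e$. Put
$$
R_1^*(u)=\#\{e:\beta_e\le u\},\qquad R_2^*(u)=\#\{e:\alpha_e>u\},
$$
and define
$$
W^*(u)=\frac{R_1^*(u)-mu^2}{\sqrt m\,u}+\frac{R_2^*(u)-m(1-u)^2}{\sqrt m\,(1-u)},\qquad H_m=\sup_{0<u<1}W^*(u). \tag{3}
$$
This is the continuous-time version of the scan for $m$ disjoint edges. The law of $H_m$ depends only on $m$.

### 3.2. Main Results

We measure the influence of large degrees by
$$
\eta_G=\frac1m\sum_{i=1}^n d_i\min\Big(\frac{d_i}{\sqrt m},\,1\Big).
$$

**Theorem 3.1.** *For every graph $G$,*
$$
\sup_b\big|\mathbf P(T_G>b)-\mathbf P(H_m>b)\big|\le C\,\eta_G^{1/4}(\log m)^2. \tag{4}
$$

We have $\eta_G\le\sum_i d_i^2/m^{3/2}$. Zhu and Chen (2024) require this ratio to vanish for normality at one central split. Theorem 3.1 handles all splits at the cost of a logarithmic factor.

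Also $\eta_G\le2\max_i d_i/\sqrt m$. For the $k$-nearest neighbor graph of distinct points in a fixed Euclidean dimension, the degrees are at most a constant times $k$, so $\eta_G$ has order at most $\sqrt{k/n}$. The error in (4) is then polynomially small whenever $k\le n^{1-c}$.

**Theorem 3.2.** *Suppose $\eta_G\le m^{-a}$ for a fixed $a>0$. Then, uniformly for $1\le b\le m^{a/9}$,*
$$
\mathbf P(T_G>b)=(1+o(1))\Big[1-\exp\Big\{-b\phi(b)\log m-\frac2{b^2}\Big\}\Big]. \tag{5}
$$

In particular $T_G\to\infty$ in probability, so tightness fails at $\epsilon=0$. The first term in the exponent comes from the Gaussian regime. The second comes from a single edge falling unusually close to an end of the sequence.

To describe graphs with larger hubs, let $h_G(y)$ be the fraction of edges that have an endpoint of degree greater than $m^y$, and set
$$
\theta_G=2\int_{1/2}^1(\log m)^{-h_G(y)}\,dy\in(0,1].
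$$
Let $\lambda_G$ be the largest eigenvalue of $A$.

**Theorem 3.3.** *Suppose $\lambda_G\le\sqrt m\,(\log m)^{-10}$. Then for every real $x$,*
$$
\mathbf P\Big(\sqrt{2\ell}\;T_G\le2\ell+\tfrac12\log(\ell/\pi)+x\Big)-\exp(-\theta_G\,\mathrm e^{-x})\longrightarrow0. \tag{6}
$$
*Moreover, the left side of (4) tends to zero if and only if*
$$
h_G(y)\log\log m\to0\quad\text{for every }y>1/2. \tag{7}
$$

For example, let $G$ be a union of disjoint stars with $m^{y+o(1)}$ leaves each, where $0<y<1$. Then $\lambda_G=m^{y/2+o(1)}$ and $\theta_G\to\min(1,2-2y)$. The left side of (4) is polynomially small if $y<1/2$, and it does not tend to zero if $y>1/2$. Thus the scale $\sqrt m$ in Theorem 3.1 is the right one. Condition (7) is analogous to the moment condition of Einmahl (1989) in the classical Darling–Erdős theorem.

Some spectral assumption is needed in (6). For the complete bipartite graph with equal sides, $R_1(t)\le t^2/4$ gives $Q_t\le t(n-t)/\{4(n-1)\}$, so $T_G$ is bounded. We do not claim that the exponent $1/4$ or the powers of $\log m$ are optimal.

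The Gumbel law alone is a poor calibration. Taking $b=2\sqrt\ell$ in (5) shows that its error is at least of order $1/\log\log m$. At $m=10^6$ and $\theta_G=1$, the Gumbel 5% point is $3.55$. The bracket in (5) equals $0.18$ there, and it falls to $0.05$ only at $b=6.24$.

The proofs first replace the permutation by independent labels, as in Janson (2023). We then make the edges independent one at a time by a Lindeberg-type exchange. A copy of an edge has the same rare large values as the original, so the exchange remains accurate in the Poisson regime.

## 4. Proof of Theorems 3.1, 3.2 and 3.3

Give the nodes independent uniform labels $U_i$ and order them by label. For $0<u<1$ and $F\subset G$ put
$$
\bar u=\min(u,1-u),\quad s=\log\frac u{1-u},\quad \zeta_i(u)=\frac{I_{U_i\le u}-u}{\sqrt{u(1-u)}},\quad W_F=\frac1{\sqrt m}\sum_{(i,j)\in F}\zeta_i\zeta_j,
$$
and let $W=W_G$. The variable $\zeta_i(u)$ has mean zero and variance one, and $|\zeta_i(u)|\le\bar u^{-1/2}$. The process $\zeta_i\zeta_j$ has covariance $\mathrm e^{-|s-s'|}$. Since
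$$
\zeta_i(u)\zeta_j(u)=\frac{I_{\max(U_i,U_j)\le u}}{u}+\frac{I_{\min(U_i,U_j)>u}}{1-u}-1,
$$
replacing the summands of $W$ by independent copies gives $W^*$.

We work on windows $\mathcal I=[u_0,1-u_0]$ with $1/m\le u_0\le1/4$. Cut $\mathcal I$ at the points where $s$ is an integer. This gives at most $CL$ closed *blocks*, on each of which $\bar u$ varies by a factor less than 3. We regard processes as functions on the disjoint union of the blocks, with supremum norm $\|\cdot\|$. Three standard tools will be used.

*Maximal inequalities.* The processes $\mathrm e^{s/2}\zeta_i$ are independent martingales. By Doob's inequality, on any block $J$,
$$
\mathbf E\sup_J\Big|\sum_i a_i\zeta_i\Big|^2\le C\sum_i a_i^2,\qquad 
\mathbf E\sup_J\Big|\sum_{i<j}a_{ij}\zeta_i\zeta_j\Big|^2\le C\sum_{i<j}a_{ij}^2. \tag{8}
$$
Summing over blocks gives the same bounds on $\mathcal I$ with an extra factor $L$. Likewise $\mathbf E\sup_JW_F^4\le C\sup_J\mathbf EW_F^4$. Doob's inequality for exponentials also extends the Bernstein and Chernoff bounds from the terminal value of a martingale to its supremum.

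*Smoothing.* Take a grid of at most $Cm^5$ points, with mesh at most $m^{-5}$, that contains the block endpoints. Any subsum of $W$ or $W^*$ jumps only at its at most $2m$ labels, and elsewhere has derivative bounded by $m^{5/2}$. With probability at least $1-C/m$, no grid cell contains two labels. Suprema over blocks are then within $1/m$ of grid maxima. The same conclusion holds for the Gaussian processes below, by the modulus of continuity of Brownian motion. We absorb these errors without further mention.

For real $b$ and $0<\delta\le1$, there is a smooth function $f$ of the vector $x$ of grid values such that
$$
I_{\max x>b+\delta}\le f(x)\le I_{\max x>b},\qquad \|f^{(k)}\|\le CL^{k-1}\delta^{-k},\quad k=1,2,3. \tag{9}
$$
Here $\|f^{(k)}\|$ is the largest norm of the $k$th derivative as a multilinear form on $\ell^\infty$. To obtain $f$, compose a smooth step with $r^{-1}\log\sum_v\exp(rx_v)$, where $r=CL/\delta$; see Chernozhukov, Chetverikov and Kato (2013).

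*Gaussian extremes.* Let $\Gamma$ be the centered stationary Gaussian process with covariance $\mathrm e^{-|s-s'|}$. As $z\to\infty$, we have $\mathbf P(\sup_{[0,1]}\Gamma>z)\sim\psi(z)$. If also $S\psi(z)\to\tau\in(0,\infty)$, then $\mathbf P(\sup_{[0,S]}\Gamma\le z)\to \mathrm e^{-\tau}$ (Leadbetter, Lindgren and Rootzén, 1983, Chapter 12). Consequently, as $S\to\infty$,
$$
\mathbf P\Big(\sup_{[0,S]}\Gamma>z\Big)=(1+o(1))\big(1-\mathrm e^{-S\psi(z)}\big)\quad\text{uniformly in }z\ge1. \tag{10}
$$
Indeed, the case $S\psi(z)\to\infty$ follows by monotonicity. If $S\psi(z)\to0$, use subadditivity in $S$. Comparison with unit intervals gives the upper bound. Comparison with an interval of length $\tau/\psi(z)$, followed by $\tau\downarrow0$, gives the lower bound.

### 4.1. Reduction to independent labels

**Lemma 4.1.** *Suppose*
$$
\kappa\ge\max\Big\{\frac{\sum_i d_i^2}{nm},\ \frac{\sqrt m}n,\ \frac1{\sqrt m}\Big\},\qquad \kappa^{1/4}L^{1/2}\le\delta\le\gamma\le c,
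$$
*where $c$ is sufficiently small, and let $u_0=\gamma/\sqrt m$. With probability at least $1-C(\delta+\gamma^2)$,*
$$
\sup_{\mathcal I}W-C\delta\le T_G\le\max\Big(\sup_{\mathcal I}W+C\delta,\ C\gamma\Big),\qquad 
\sup_{\mathcal I}W^*\le H_m\le\max\Big(\sup_{\mathcal I}W^*,\ 2\gamma\Big).
$$

*Proof.* Let $N(u)=\#\{i:U_i\le u\}$ and $\widetilde W=m^{-1/2}\sum_{i<j}B_{ij}\zeta_i\zeta_j$. Because $B$ has zero row sums, centering the indicators does not change $Q_{N(u)}$. Hence (2) gives
$$
Z_w(N(u))=\frac{u(1-u)}{c_{N(u)}}\cdot\frac{\sqrt m}{|B|}\cdot\widetilde W(u). \tag{11}
$$

Put $\varepsilon^2=3L\kappa/\gamma\le3\delta^3/L$, so that $nu_0\ge3L/\varepsilon^2$. Apply Chernoff's bound to the reverse martingale $N(u)/(nu)$ and to its mirror image. With probability at least $1-4/m$, both $N(u)/(nu)$ and $(n-N(u))/(n-nu)$ are within $\varepsilon$ of 1 throughout $\mathcal I$. On this event $2\le N(u)\le n-2$, and the first factor in (11) is within $C\varepsilon$ of 1. So is the second, since $|A-B|^2\le2\kappa m$ by (1).

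By (8),
$$
\mathbf P(\|\widetilde W-W\|>\delta)\le CL\kappa/\delta^2\le C\delta,\qquad \mathbf P\big(\|W\|>\sqrt{L/\delta}\big)\le C\delta.
$$
As $\varepsilon\sqrt{L/\delta}\le2\delta$, we obtain $\|Z_w(N(\cdot))-W\|\le C\delta$ with probability at least $1-C\delta$. This covers every $t$ between $N(u_0)$ and $N(1-u_0)$.

With probability at least $1-2\gamma^2$, no edge has both labels in $[0,u_0]$ or both in $[1-u_0,1]$. Then, for $2\le t\le N(u_0)\le2nu_0$, we have $R_1(t)=0$. The definition of $B$ gives $Q_t\le Cmt^2/n^2$, while $c_t\ge t/(4n)$. Thus $Z_w(t)\le C\sqrt m\,t/n\le C\gamma$. On the corresponding event for independent pairs, $W^*(u)\le\sqrt m\,u/(1-u)\le2\gamma$ for $u\le u_0$. The right end is symmetric. $\square$

### 4.2. Making the edges independent

**Lemma 4.2.** *Let $U$, $U'$, a $\sigma$-field $\mathcal G$ and a random vector $X^*$ be independent. Let $X$ be a function of $(U,U')$ with the law of $X^*$, such that $\mathbf E(X\mid U)=\mathbf E(X\mid U')=0$. Let $V$, $Y$ and $Y'$ be measurable with respect to $\mathcal G$, $\sigma(\mathcal G,U)$ and $\sigma(\mathcal G,U')$, respectively. Suppose all these vectors are bounded, and put $D=V+Y+Y'$. Then*
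$$
|\mathbf Ef(D+X)-\mathbf Ef(D+X^*)|\le\|f'''\|\,\mathbf E\Big[\|X\|\|Y\|\|Y'\|+(\|Y\|+\|Y'\|)(\|X\|^2+\|X^*\|^2)\Big].
$$

*Proof.* Write $f(z+x)=f(z)+f'(z)x+r(z,x)$. We have $\mathbf Ef'(D)X^*=0$. The two centering assumptions give
$$
\mathbf Ef'(D)X=\mathbf E\big[f'(V+Y+Y')-f'(V+Y)-f'(V+Y')+f'(V)\big]X,
$$
whose absolute value is at most $\|f'''\|\,\mathbf E\|X\|\|Y\|\|Y'\|$. For the remainders, $\mathbf Er(V,X)=\mathbf Er(V,X^*)$, and Taylor's formula gives $|r(D,x)-r(V,x)|\le\frac12\|f'''\|\|Y+Y'\|\|x\|^2$. $\square$

We apply the lemma to sums of edge terms $m^{-1/2}\zeta_i\zeta_j$, each retained on some set of blocks, and replace the terms one at a time by independent copies. When the edge $(i,j)$ is replaced, $X$ is its term and $(U,U')=(U_i,U_j)$. The vectors $Y$ and $Y'$ collect the other unreplaced terms at $i$ and at $j$, and $V$ is the rest.

Since $G$ is simple, $Y=m^{-1/2}\zeta_iS_i$, where on each block $S_i$ is a sum of at most $d_i$ of the $\zeta_k$ with $k\notin\{i,j\}$. The same holds for $Y'$. By (8),
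$$
\mathbf E\|X\|^2\le CL/m,\qquad \mathbf E\|S_i\|^2\le CLd_i. \tag{12}
$$
Independence and the Cauchy–Schwarz inequality then give
$$
\mathbf E\|X\|\|Y\|\|Y'\|\le m^{-3/2}\,\mathbf E\|\zeta_i\|^2\,\mathbf E\|\zeta_j\|^2\,\mathbf E\|S_i\|\|S_j\|\le CL^3m^{-3/2}\sqrt{d_id_j}. \tag{13}
$$

Far enough from the ends, the independent copies can in turn be replaced by Gaussian processes. Put
$$
\Lambda=L^{20},\qquad \tau_e=\max(d_i,d_j,\sqrt m)/m\quad\text{for }e=(i,j).
$$
Call $e$ *active* on a block $J$ if $\min_J\bar u\ge\Lambda\tau_e$. Let $\Gamma_e$ be independent copies of $\Gamma$, independent of the labels. On each block, define
$$
W^{\rm act}=\frac1{\sqrt m}\sum_{(i,j)\text{ active}}\zeta_i\zeta_j,\qquad \Gamma_G=\frac1{\sqrt m}\sum_{e\text{ active}}\Gamma_e(s).
$$

**Lemma 4.3.** *If $\lambda_G\le\sqrt mL^{-10}$ and $\|f'''\|\le CL^5$, then*
$$
|\mathbf Ef(W^{\rm act})-\mathbf Ef(\Gamma_G)|\le CL^{-2}.
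$$
*The same bound holds for the pairs $(W^{\rm act},W_F)$ and $(\Gamma_G,W_F)$ restricted to one block, if no edge of $F$ is active there.*

*Proof.* Replace the active terms by independent copies. In the second statement, the terms of $W_F$ are left in place, and $S_i$ has two components. Since
$$
\sum_{(i,j)\in G}\sqrt{d_id_j}\le\tfrac12\lambda_G\sum_id_i=\lambda_Gm,
$$
the terms (13) sum to at most $CL^{-7}$.

In both statements, $Y$ is supported where $\bar u\ge\Lambda d_i/m$. Thus $\|Y\|\le\|S_i\|/\sqrt{\Lambda d_i}$, and this bound is independent of $X$ and $X^*$. The same applies to $Y'$. By (12), the remaining terms of Lemma 4.2 sum to at most $CL^{3/2}\Lambda^{-1/2}$.

Next replace each independent copy by its Gaussian counterpart. Means and covariances agree, and $\|X^*\|\le1/\Lambda$. By Taylor's formula, each replacement costs at most $\|f'''\|$ times
$$
\mathbf E\|X^*\|^3+m^{-3/2}\mathbf E\|\Gamma_e\|^3\le\frac{CL}{\Lambda m}+\frac{CL}{m^{3/2}}.
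$$
The total error is at most $C\|f'''\|L^{-7}$. $\square$

### 4.3. Proof of Theorem 3.1

Denote the two terms of $W^*$ in (3) by $W_1^*$ and $W_2^*$. Let $x_1<\dots<x_m$ be the ordered values of $\sqrt m\,\beta_e$. The process $W_1^*$ starts from zero and decreases between its jumps. At the $k$th jump it equals $k/x_k-x_k$. The process $W_2^*(u)/(1-u)$ is a martingale. For $u\le1/2$, its variance is at most $Cu$ and its independent summands are bounded by $C/\sqrt m$.

We first show that $H_m$ does not concentrate on short intervals.

**Lemma 4.4.** *If $m^{-1/8}L\le\delta\le c$, then $\mathbf P(b<H_m\le b+\delta)\le C\delta\sqrt L$ for every real $b$.*

*Proof.* By symmetry, it suffices to treat $\sup_{u\le1/2}W^*$. Put $u_1=\delta^{-2}m^{-1/2}$ and
$$
\Phi_1=\max\{k/x_k-x_k:\ x_k\le\sqrt m\,u_1\},\qquad \Phi_2=\sup_{[u_1,1/2]}W^*,
$$
with $\max\emptyset=-\infty$. Bernstein's inequality gives
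$$
\mathbf P\Big(\sup_{u\le u_1}|W_2^*|>\delta\Big)\le2\exp(-c\delta^4\sqrt m)\le C\delta.
$$
The event $\Phi_1\le0$ means that $R_1^*(u)\le mu^2$ for all $u\le u_1$. By Daniels (1945), a uniform empirical distribution function stays below the line through the origin of slope $r\ge1$ with probability $1-1/r$. Conditioning on $R_1^*(u_1)$ therefore gives
$$
\mathbf P(\Phi_1\le0)=\mathbf E\big(1-R_1^*(u_1)/(mu_1^2)\big)_+\le(\sqrt m\,u_1)^{-1}=\delta^2.
$$
So $\sup_{u\le1/2}W^*$ is within $\delta$ of $\max(\Phi_1,\Phi_2)$ with probability at least $1-C\delta$. It is enough to prove the asserted bound for each $\Phi_k$.

Let $\nu$ be the law of a pair for which $\beta$ is uniform on $(0,1)$ and, given $\beta$, $\alpha$ is uniform on $(0,\beta)$. Its density relative to the original law is $1/(2\beta)$. Put $p=20\delta/\sqrt m$, and perturb each pair to have relative density $1-p+p/(2\beta)$. The squared Hellinger distance for one pair is at most
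$$
\int_0^1\min\Big(\frac{p^2}{4\beta^2},\frac p{2\beta}\Big)2\beta\,d\beta\le Cp^2L.
$$
Hence the laws of the two samples are within $C\delta\sqrt L$ in total variation.

Use a tilde for the perturbed sample. For each $k$, we will couple the samples so that $\widetilde\Phi_k\ge\Phi_k+\delta$ with probability at least $1-C\delta$. This suffices, because then
$$
\mathbf P(\Phi_k>b)\le\mathbf P(\widetilde\Phi_k>b+\delta)+C\delta\le\mathbf P(\Phi_k>b+\delta)+C\delta\sqrt L.
$$

For $\Phi_1$, use the quantile coupling $(1-p)\tilde\beta^2+p\tilde\beta=\beta^2$, which preserves order. Suppose $p\le\beta\le1/2$. Then either $\tilde\beta\le\beta/2$, or
$$
\beta-\tilde\beta=\frac{p\tilde\beta(1-\tilde\beta)}{\beta+\tilde\beta}\ge\frac p6.
$$
In both cases $\sqrt m\,\beta$ decreases by more than $\delta$. Since $\mathbf P(\min_e\beta_e<p)\le mp^2\le C\delta$, this coupling has the required property.

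For $\Phi_2$, independently redraw each pair from $\nu$ with probability $p$. Using only the original sample, choose $u\in[u_1,1/2]$ with $W^*(u)\ge\Phi_2-\delta$. By (8), the sum of the removed terms exceeds $\delta$ somewhere on $[u_1,1/2]$ with probability at most $CLp/\delta^2\le C\delta$. Given the original sample, the sum of the added terms at $u$ has mean
$$
\sqrt m\,p\,\frac{\nu(\alpha>u)}{1-u}=20\delta\Big(1+\frac{u\log u}{1-u}\Big)\ge20\delta(1-\log2)>6\delta.
$$
Its variance is at most $p(1+1/u)\le40\delta^3$. By Chebyshev's inequality, it is at least $3\delta$ with probability at least $1-5\delta$. Outside the exceptional events, $\widetilde\Phi_2\ge\Phi_2+\delta$. $\square$

Now write $\eta=\eta_G$ and $\delta=\eta^{1/4}L^{3/2}$. We may assume that $\delta$ is below a small absolute constant, since otherwise (4) is trivial. The nodes with $d_i\le\sqrt m$ have total degree at least $2m-\eta m\ge m$. Their squared degrees therefore sum to at least $\max(m,m^2/n)$, and so
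$$
\eta\ge\max\big(m^{-1/2},\ \sqrt m/n\big).
$$
Also $\sum_id_i^2/(nm)\le\eta$, because $d_i/n\le\min(d_i/\sqrt m,1)$. Hence Lemma 4.1 applies with $\kappa=\eta$ and $\gamma=\delta$, and Lemma 4.4 applies as well.

At most $\eta m$ edges have an endpoint of degree greater than $\sqrt m$. Delete their terms from $W$, and delete equally many terms from $W^*$. By (8), this changes each process by at most $\delta$ in norm, except with probability $CL\eta/\delta^2\le C\delta$.

Replace the remaining terms of $W$ by independent copies, using Lemma 4.2. To bound $Y$, note that
$$
\|\zeta_i\zeta_k\|\le\sup_{\mathcal I}\frac{|I_{U_k\le u}-u|}{u(1-u)}\le\frac1{\max(\bar U_k,u_0)}.
$$
The right side has mean at most $CL$. For $k\notin\{i,j\}$, it is independent of $X$ and $X^*$. Thus (12) gives
$$
\mathbf E(\|Y\|+\|Y'\|)(\|X\|^2+\|X^*\|^2)\le CL^2m^{-3/2}(d_i+d_j).
$$
Over the remaining edges, $\sum(d_i+d_j)\le\eta m^{3/2}$. Together with (13), this shows that the total error for a function $f$ as in (9) is at most
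$$
C\|f'''\|L^3\eta\le CL^5\eta/\delta^3\le C\delta.
$$

By Lemma 4.1, for all $b\ge C\delta$,
$$
\mathbf P(H_m>b+C\delta)-C\delta\le\mathbf P(T_G>b)\le\mathbf P(H_m>b-C\delta)+C\delta.
$$
Lemma 4.4 now bounds the difference in (4) by $C\delta\sqrt L$ for these $b$. Finally, $H_m>0$ almost surely, since $W^*(u)=\sqrt m\,u/(1-u)$ near zero. So for smaller $b$, both tail probabilities are at least $1-C\delta\sqrt L$, by Lemma 4.4 and monotonicity. As $\delta\sqrt L=\eta^{1/4}L^2$, the theorem follows. $\square$

### 4.4. Proof of Theorem 3.2

The bracket in (5) is at least $cb^{-2}\ge cm^{-2a/9}$, which dominates the error in (4). It therefore suffices to prove (5) for $H_m$. Since $\eta_G\ge m^{-1/2}$, we have $b\le m^{1/18}$. Put
$$
g=1-\mathrm e^{-L\psi(b)},\qquad u_0=\frac b{20\sqrt m}.
$$

*The window.* First let $b\le\ell$. Apply Lemma 4.3 to $m$ disjoint edges. The active blocks form an interval $\mathcal I_0$ of length $L-O(\ell)$ in the variable $s$, and $\Gamma_G$ is a copy of $\Gamma$ there. Using (9) with $\delta=1/L$, and then (10), we get
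$$
\mathbf P\Big(\sup_{\mathcal I_0}W^*>b'\Big)=(1+o(1))g+o(b^{-2})\quad\text{whenever }|b'-b|\le1/L. \tag{14}
$$
If $b\le\sqrt\ell$, then $g\to1$ and (5) follows. From now on, assume $b\ge\sqrt\ell$.

On $\mathcal I$, the summands of $W^*$ are bounded by $20/b$. Bernstein's inequality for the martingale $\mathrm e^sW^*$ gives $\mathbf P(\sup_JW^*>b)\le \exp(-cb^2)$ for each block. If $b\le\ell$, the $O(\ell)$ blocks outside $\mathcal I_0$ contribute $o(b^{-2})$. If $b>\ell$, all the blocks together contribute $o(b^{-2})$, and also $g=o(b^{-2})$. In either case,
$$
\mathbf P\Big(\sup_{\mathcal I}W^*>b\Big)\le(1+o(1))g+o(b^{-2}). \tag{15}
$$

*The ends.* Doob's inequality gives
$$
\mathbf P\Big(\sup_{u\le u_0}|W_2^*|>1\Big)\le Cu_0=o(b^{-2}).
$$
Let $b'=b\pm1$. The inequality $1/x_1-x_1>b'$ is equivalent to $x_1<z$ for a number $z\sim1/b$. Its probability is $1-(1-z^2/m)^m\sim b^{-2}$.

If $W_1^*$ exceeds $b'$ at its $k$th jump, and this jump is in $(0,u_0]$, then $x_k\le z_k:=\min(k/b',b/20)$. For large $m$,
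$$
\mathbf P(x_k\le z_k)\le\frac{z_k^{2k}}{k!}\le\Big(\frac{\mathrm e z_k^2}k\Big)^k\le\min\Big(\frac{\mathrm e k}{b'^2},\frac16\Big)^k.
$$
The sum over $k\ge2$ is at most $\sum_{k\ge2}(\mathrm e k/b'^2)^26^{2-k}\le Cb^{-4}$. Each end therefore contributes $(1+o(1))b^{-2}$. With (15), this gives
$$
\mathbf P(H_m>b)\le(1+o(1))(g+2b^{-2}).
$$

*The lower bound.* Let $E_-=\{x_1<z\}$, with $z$ corresponding to $b'=b+1$, and let $E_+$ be its mirror image at the right end. Outside an event of probability $o(b^{-2})$, each implies $H_m>b$. Also $\mathbf P(E_-\cap E_+)\le z^4$. This gives the matching lower bound when $b>\ell$.

When $b\le\ell$, include also $E_0=\{\sup_{\mathcal I_0}W^*>b\}$. Redrawing one pair changes $W^*$ on $\mathcal I_0$ by at most $2/\Lambda$. A union bound over the pair responsible for $E_\pm$ gives
$$
\mathbf P(E_\pm\cap E_0)\le z^2\,\mathbf P\Big(\sup_{\mathcal I_0}W^*>b-2/\Lambda\Big)=o(g+b^{-2}).
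$$
Bonferroni's inequality and (14) now give the matching lower bound. Since $b\to\infty$, we have $g+2b^{-2}\sim1-\exp\{-L\psi(b)-2b^{-2}\}$, which proves (5). $\square$

### 4.5. Proof of Theorem 3.3

Fix $x$ and put
$$
b=\frac{2\ell+\frac12\log(\ell/\pi)+x}{\sqrt{2\ell}},\qquad K=\ell^{1/4},\qquad u_0=\frac1{K\sqrt m}.
$$
Then $L\psi(b)\to \mathrm e^{-x}$, and changing $b$ by $O(1/\ell)$ changes $x$ by $o(1)$.

We have $\sum_id_i^2\le n\lambda_G^2$ and $\lambda_G\ge\max(1,2m/n)$. So Lemma 4.1 applies with $\kappa=\lambda_G/\sqrt m$, $\delta=1/L$ and $\gamma=1/K$. It remains to study $\sup_{\mathcal I}W$.

Call an edge $e$ *dormant* on a block $J$ if $\max_J\bar u<\tau_e/K$. Call it *transitional* if it is neither active nor dormant. Accordingly, write $W=W^{\rm act}+W^{\rm tr}+W^{\rm dor}$.

*Step 1: dormant edges.* With probability at least $1-4/K$, every node satisfies $\bar U_i>d_i/(Km)$. Fix $J$, and put $u_J=\max_J\bar u$ and $\mathcal H=\{i:d_i>Kmu_J\}$. Then $|\mathcal H|\le2/(Ku_J)$. Since $u_J\ge u_0$, each dormant edge has an endpoint in $\mathcal H$. Select one such endpoint for each edge.

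On the above event, the functions $\zeta_i$ with $i\in\mathcal H$ all coincide on $J$ and have absolute value $\mathrm e^{-|s|/2}\le\sqrt{2u_J}$. Hence
$$
|W^{\rm dor}|\le\sqrt{2u_J/m}\ \Big|\sum_ka_k\zeta_k\Big|\quad\text{on }J,
$$
where $a_k$ counts the dormant edges whose unselected endpoint is $k$. This is at most the number of neighbors of $k$ in $\mathcal H$, so $\sum_ka_k^2\le\lambda_G^2|\mathcal H|$. By (8),
$$
\mathbf P(\|W^{\rm dor}\|>1/\ell)\le4/K+CL\ell^2\lambda_G^2/m\to0.
$$

*Step 2: transitional edges.* Let $F$ be the set of transitional edges on $J$, and let $v_J=|F|/m$. Each edge is transitional on at most $C\log(K\Lambda)$ blocks, so $\sum_Jv_J\le C\ell$.

In the expansion of $\mathbf EW_F(u)^4$, any configuration with a node used only once has mean zero. The remaining configurations are:

1. Two disjoint doubled edges, or a square. There are at most $C|F|^2$ of these, each with expectation 1.
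2. Two adjacent doubled edges, or a triangle with one edge doubled. There are at most $C\sum_{(i,j)\in F}(d_i+d_j)$ of these, each with expectation at most $1/\bar u$.
3. One edge taken four times. There are $|F|$ of these, each with expectation at most $1/\bar u^2$.

For $(i,j)\in F$ and $u\in J$, we have $\max(d_i,d_j,\sqrt m)\le3Km\bar u$. It follows that $\mathbf EW_F(u)^4\le CK^2v_J$. Therefore
$$
\mathbf P\big(\|W^{\rm tr}\|>\sqrt\ell/4\big)\le CK^2/\ell\to0.
$$

Next apply the second part of Lemma 4.3 to a product of two functions of the form (9), with $\delta=1/L$. Since $\Gamma_G$ is independent of the labels,
$$
\begin{aligned}
&\mathbf P\Big(\sup_JW^{\rm act}>\sqrt\ell,\ \sup_J|W^{\rm tr}|>1/\ell\Big)\\
&\qquad\le\mathbf P\Big(\sup_J\Gamma_G>\sqrt\ell-1\Big)\,\mathbf P\Big(\sup_J|W^{\rm tr}|>1/(2\ell)\Big)+CL^{-2}\\
&\qquad\le C\psi(\sqrt\ell-1)\,\ell^2v_J+CL^{-2}.
\end{aligned}
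$$
The sum over all blocks tends to zero.

With probability tending to one, every block therefore has one of two properties. Either both $W$ and $W^{\rm act}$ stay below $1.3\sqrt\ell$ on it, or $|W-W^{\rm act}|\le2/\ell$ on it. Since $b\sim\sqrt{2\ell}$, we may replace $W$ by $W^{\rm act}$ in proving (6). By Lemma 4.3 and (9), we may then replace $W^{\rm act}$ by $\Gamma_G$.

*Step 3: extremes of $\Gamma_G$.* Let $\sigma^2(s)$ be the fraction of edges that are active at $s$. This function is even, nonincreasing in $|s|$, and zero for $|s|\ge L/2$. On a block, $\Gamma_G$ is $\sigma$ times a copy of $\Gamma$. We claim that
$$
\mathbf P\Big(\sup_{\mathcal I}\Gamma_G\le b\Big)=\exp\Big\{-\int_{-L/2}^{L/2}\psi\big(b/\sigma(s)\big)\,ds\Big\}+o(1), \tag{16}
$$
where $\psi(\infty)=0$.

The blocks with $\sigma<1/2$ contribute at most $CL\psi(2b)=o(1)$ to the exceedance probability and to the integral. The other blocks form a symmetric interval. Divide it into $2M$ equal pieces, with $M$ fixed.

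The pieces may be treated as independent. Indeed, on a piece with left endpoint $s_0$, the process $\Gamma_e(s)-\mathrm e^{-(s-s_0)}\Gamma_e(s_0)$ is independent of the past up to $s_0$. Replacing each $\Gamma_e(s_0)$ by a fresh standard normal variable makes the pieces independent and preserves their individual laws. For $s\ge s_0+\sqrt L$, this changes $\Gamma_G$ uniformly by $O_P(L\mathrm e^{-\sqrt L})$. An exceedance within distance $\sqrt L$ of $s_0$ has probability at most $C\sqrt L\,\psi(b)=o(1)$.

On one piece, of length $S$, let $\sigma_-$ and $\sigma_+$ be the smallest and largest values of $\sigma$. The active sets are nested, so $\Gamma_G/\sigma$ has correlation
$$
\exp\big\{-|s-s'|-|\log\sigma(s)-\log\sigma(s')|\big\}.
$$
Thus it has the law of $\Gamma$ observed on a subset of an interval of length $S+\log2$. By Slepian's inequality, its supremum is also stochastically at least $\sup_{[0,S]}\Gamma$. Hence, by (10), the probability that $\Gamma_G\le b$ throughout the piece lies between
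$$
\exp\{-S\psi(b/\sigma_+)\}-o(1)\qquad\text{and}\qquad \exp\{-S\psi(b/\sigma_-)\}+o(1).
$$
For bounded $S$ this is immediate, since all three quantities tend to one.

Multiplying over the pieces produces upper and lower Riemann sums for the integral in (16). By monotonicity, these sums differ by at most $L\psi(b)/M$. Letting $m\to\infty$ and then $M\to\infty$ proves (16).

*Step 4: the integral.* Since $b^2/2\sim\ell$, we have, uniformly in $0<\sigma\le1$,
$$
\frac{\psi(b/\sigma)}{\psi(b)}=\frac1\sigma\exp\Big\{-\frac{b^2}2\cdot\frac{1-\sigma^2}{\sigma^2}\Big\}=L^{-(1-\sigma^2)}+o(1).
$$
To check this, suppose first that $1-\sigma^2\le\ell^{-1/2}$. Then the prefactor is $1+o(1)$ and the exponent is $-(1+o(1))\ell(1-\sigma^2)$. For smaller $\sigma$, both sides are $o(1)$ by monotonicity.

For $s$ in a block $J$, define $y$ by $m^y=m\min_J\bar u/\Lambda$. Then $y=1-|s|/L+O(\ell/L)$. If $y\ge1/2$, the definition of an active edge gives $1-\sigma^2(s)=h_G(y)$. The rest of $[-L/2,L/2]$ has length $O(\ell)$. As $L^{-h_G(y)}$ is bounded and monotone in $y$,
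$$
\int_{-L/2}^{L/2}\psi(b/\sigma(s))\,ds=L\psi(b)\big(\theta_G+o(1)\big)=\theta_G\,\mathrm e^{-x}+o(1).
$$
This proves (6).

Finally, apply (6) and Theorem 3.1 to $m$ disjoint edges. They show that $H_m$ satisfies (6) with index 1. The Gumbel distribution function is continuous, so the left side of (4) tends to zero exactly when $\theta_G\to1$.

Since $L^{-h_G(y)}=\exp\{-\ell h_G(y)\}$, condition (7) implies $\theta_G\to1$ by dominated convergence. Conversely, suppose $\ell h_G(y_0)\ge\varepsilon>0$ along a subsequence, for some $y_0>1/2$. Because $h_G$ is nonincreasing, $\theta_G\le1-(2y_0-1)(1-\mathrm e^{-\varepsilon})$ along that subsequence. $\square$

## References

Bhattacharya, B. B., Mukherjee, S. and Mukherjee, S. (2021). Asymptotic distribution of Bernoulli quadratic forms. *Ann. Appl. Probab.* **31**. arXiv:1912.12276.

Chen, H. and Zhang, N. (2015). Graph-based change-point detection. *Ann. Statist.* **43** 139–176.

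Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41** 2786–2819.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. *Ann. Statist.* **47** 382–414.

Chu, L. and Chen, H. (2023). On the tightness of graph-based statistics. arXiv:2303.00136.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London Ser. A* **183** 405–435.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

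Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7** 116–138.

Einmahl, U. (1989). The Darling–Erdős theorem for sums of i.i.d. random variables. *Probab. Theory Related Fields* **82** 241–257.

Horváth, L. and Shao, Q.-M. (1996). Limit theorem for maximum of standardized $U$-statistics with an application. *Ann. Statist.* **24** 2266–2279.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

Janson, S. (2023). Uncovering a graph. arXiv:2312.13823.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

Wu, C., Cai, Z., Chen, H. and Zhou, D. (2026). Change-point detection with multiple similarity graphs. arXiv:2612.01723.

Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. *Bernoulli* **30**. arXiv:2108.07446.
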